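# Phantom Obstacles in Deep Generalized Schrödinger Bridge: The Sharp Exponent for On-Policy TD Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Generalized Schrödinger Bridge (DeepGSB) solves Mean-Field Games by penalizing Temporal Difference (TD) errors along the trajectories that its own policies generate. The exact minimizers of its objective are known to be the equilibria. We ask whether its *near*-minimizers are near equilibria, and show that the answer depends on the power $p$ to which the TD error is raised. For $p\le 3/2$, the single-step loss can be made arbitrarily small, with both marginal constraints met exactly, by a population that avoids a **phantom obstacle** of any prescribed smooth shape. The multi-step loss fails in the same way for every $p$. For $p>3/2$, the single-step objective is a certificate in total variation, with a Hölder rate for monotone games. This holds in every dimension, with no coverage assumption and no bound on the learned functions or their derivatives. The proof rests on an isoperimetric inequality for additive functionals of the Brownian bridge, which turns on-policy errors into off-policy guarantees at the price of a factor $\sqrt d$.

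## 1 Introduction

Watch a crowd cross a square and split around an empty patch of pavement. Each pedestrian takes the best route, given that the patch is off limits. Nobody steps on it, so nobody learns that there is nothing there.

A learned solver for Mean-Field Games (MFGs) may be exposed to the same mistake. DeepGSB [1] steers a population between two prescribed distributions by training a forward and a backward policy. An Iterative Proportional Fitting (IPF) loss makes the two agree, and a TD loss enforces the optimality equations. The method scales because it checks these equations only where the population goes. Proposition 4 of [1] supports this design by identifying the exact minimizers with the solutions of the game, and Theorem 3 of [2] does the same for a one-sided variant. Since training ends at a positive loss, it is natural to ask: *what does a small loss certify?*

Existing error bounds do not answer this. A posteriori estimates for coupled forward-backward SDEs [3, 4] assume Lipschitz coefficients, weak coupling or monotonicity, and a given terminal condition; see [5] for recent progress under strong coupling and [6] for observed failures. The DeepGSB system is quadratic, and its terminal condition is unknown. Bellman residual bounds in reinforcement learning [7], and recent bounds for balance losses [8], involve a coverage ratio of the sampling distribution. For on-policy training, coverage is the very thing in doubt.

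**Table 1.** Does a small value of IPF loss + TD loss force closeness to an equilibrium?

| TD loss | Power | Certificate |
|---|---|---|
| multi-step (the form trained in [1]) | any $p$, or Huber | no (Theorem 2) |
| single-step, one direction (as in [2]) | any $p$ | no (Proposition 3) |
| single-step, both directions | $1\le p\le 3/2$, or Huber | no (Theorem 2) |
| **single-step, both directions** | $p>3/2$ | **yes (Theorem 6)** |

Our contributions, summarized in Table 1, are as follows.

- We construct near-minimizers that avoid a fictitious obstacle, for every game in our class. Their total variation distance from all equilibria can be arbitrarily close to one.
- We prove an isoperimetric inequality showing that, for $p>3/2$, a residual cannot hide from the trajectories that it repels.
- We deduce a coverage-free certificate. The threshold $3/2$ is therefore sharp, including the endpoint, in every dimension.

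## 2 Preliminary on DeepGSB

**The game.** We take horizon $1$, unit diffusion and zero base drift. Other horizons, diffusion scalars and constant drifts reduce to this case by a change of variables. Throughout, we assume:

- **(A1)** The initial and target densities $\rho_0,\rho_1$ on $\mathbb R^d$ are continuous and positive, and $\int e^{\kappa|x|^2}\rho_i\,dx<\infty$ for some $\kappa>0$.
- **(A2)** The interaction $F(x,t,\rho)\in[0,M]$ is Borel, and weakly continuous in the probability measure $\rho$.

For one statement we add:

- **(A3)** $|F(x,t,\rho)-F(x,t,\rho')|\le L\,d_{\rm TV}(\rho,\rho')$ and $\int (F(\cdot,t,\rho)-F(\cdot,t,\rho'))\,d(\rho-\rho')\ge0$.

The discontinuous obstacle cost and the congestion cost of [1] satisfy (A2) and (A3).

Let $X$ be the canonical process on $C([0,1];\mathbb R^d)$ and $R^{xy}$ the Brownian bridge from $x$ to $y$. A path law $Q$ has marginals $Q_t$, endpoint law $Q_{01}$ and conditional laws $Q^{xy}$ given the endpoints. We write
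$$A(\Phi):=\int_0^1\Phi(X_t,t)\,dt,\qquad F[Q](x,t):=F(x,t,Q_t),\qquad \bar Q:=\int R^{xy}\,Q_{01}(dx,dy).$$

For a cost $0\le c\in L^1(\rho_0\otimes\rho_1)$, exactly one coupling of $\rho_0,\rho_1$ has the form $e^{\varphi(x)+\psi(y)-c(x,y)}\rho_0\otimes\rho_1$, and its potentials $\varphi,\psi$ are integrable [9]. Given a bounded Borel $\Phi\ge0$, apply this to $c=\frac12|x-y|^2-\log\mathbb E_{R^{xy}}e^{-A(\Phi)}$. We obtain the generalized Schrödinger bridge
$$\mathrm{SB}(\Phi):=e^{-A(\Phi)}\int e^{\varphi(x)+\psi(y)-|x-y|^2/2}\,R^{xy}\,\rho_0(dx)\rho_1(dy).\tag{1}$$
An **equilibrium** is a law $P$ with $P=\mathrm{SB}(F[P])$. This is the path-space form of the Hopf–Cole system in [1].

**Lemma 1.** *Let $0\le\Phi,\Phi'\le M$, $P=\mathrm{SB}(\Phi)$ and $P'=\mathrm{SB}(\Phi')$.*

1. *$P\le e^M\bar P$ and $\rho_0\otimes\rho_1\le Ce^{C(|x|^2+|y|^2)}P_{01}$, where $C=C(\rho_0,\rho_1,M)$.*
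2. *$4\,d_{\rm TV}(P,P')^2\le(\mathbb E_{P'}-\mathbb E_P)\,A(\Phi-\Phi')$.*
3. *These bridges form a tight family, the map $Q\mapsto\mathrm{SB}(F[Q])$ is continuous from the weak topology to total variation, and equilibria exist.*

*Proof.* See Appendix A.2. ∎

**The policies.** DeepGSB learns two functions $Y,\widehat Y$, which we both index by forward time. Set
$$U:=\partial_tY+\tfrac12\Delta Y+\tfrac12|\nabla Y|^2,\qquad \widehat U:=-\partial_t\widehat Y+\tfrac12\Delta\widehat Y+\tfrac12|\nabla\widehat Y|^2 .$$
Let $\mathbb W$ be Brownian motion started from $\rho_0$, and $\widehat{\mathbb W}$ Brownian motion run backward from $\rho_1$. By the Itô and Girsanov formulas, the forward SDE with drift $\nabla Y$ and the backward SDE with drift $\nabla\widehat Y$ have laws
$$Q=e^{Y(X_1,1)-Y(X_0,0)-A(U)}\,\mathbb W,\qquad \widehat Q=e^{\widehat Y(X_0,0)-\widehat Y(X_1,1)-A(\widehat U)}\,\widehat{\mathbb W}.\tag{2}$$

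We call the pair **admissible** if:

- $Y,\widehat Y$ are continuous on $\mathbb R^d\times[0,1]$ and lie in $W^{2,1}_{q,\rm loc}(\mathbb R^d\times(0,1))$ for all $q<\infty$;
- $U,\widehat U$ are bounded on bounded sets;
- both measures in (2) have mass one, so that $Q_0=\rho_0$ and $\widehat Q_1=\rho_1$.

Every $C^{2,1}$ pair whose SDEs do not explode is admissible. The Sobolev class is there to accommodate discontinuous $F$.

**The losses.** Following Lemma 1 of [1], we write the IPF loss as
$$\mathcal L_{\rm IPF}:=D_{\rm KL}(Q\|\widehat Q)+D_{\rm KL}(\widehat Q\|Q).$$
Define the residuals $r:=U-F[\widehat Q]$ and $\hat r:=\widehat U-F[Q]$. Along the forward SDE, Itô's formula shows that the TD error of [1] is
$$d\widehat Y_t-\Big[\big(\tfrac12|\nabla\widehat Y|^2+\Delta\widehat Y+\nabla\widehat Y\cdot\nabla Y-F[Q]\big)dt+\nabla\widehat Y\cdot dW_t\Big]=-\hat r\,dt .$$
Symmetrically, the TD error of $Y$ along the backward SDE accrues at rate $-r$. In continuous time, the single-step loss (with errors measured per unit time) and the multi-step loss are thus
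$$\mathcal L^{\rm single}_p:=\mathbb E_Q\,A(|\hat r|^p)+\mathbb E_{\widehat Q}\,A(|r|^p),$$
$$\mathcal L^{\rm multi}_p:=\int_0^1\Big(\mathbb E_Q\Big|e_0(X_0)-\int_0^t\hat r\,du\Big|^p+\mathbb E_{\widehat Q}\Big|e_1(X_1)-\int_t^1 r\,du\Big|^p\Big)dt,$$
where $p\ge1$ and $e_i:=(Y+\widehat Y)(\cdot,i)-\log\rho_i$. As in [1], each residual is sampled under the *other* policy. The objectives there are stated with $p=1$, and the experiments use a Huber loss, which is dominated by a multiple of it.

## 3 Near-Minimizers of the DeepGSB Objective

### 3.1 Phantom obstacles

A diffusion conditioned to avoid a set satisfies the optimality equations wherever it goes, as is familiar from Schrödinger processes with singular potentials [10]. Its value function is infinite on that set, so it is not admissible. What matters is the loss incurred in approximating it.

Heuristically, a residual of height $K$ is penetrated to depth $K^{-1/2}$. In that layer $e^{Y}$ and $e^{\widehat Y}$ are each of order $K^{-1/2}$, so the loss should be of order $K^{p-3/2}$. The next theorem confirms this for $p=1$, and reaches $p=3/2$ by spreading the layer over $\ell$ scales.

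**Theorem 2 (Phantom obstacles).** *Let $O\subset\mathbb R^d$ be a nonempty bounded open set with smooth boundary, and let $0<t_1<t_2<1$. For every $\ell\ge1$ and every sufficiently small $\eta>0$ there is an admissible pair with the following properties, where the constants do not depend on $\ell,\eta$.*

1. *$Q=\widehat Q$, and $e^{Y+\widehat Y}(\cdot,t)$ is the density of $Q_t$ for every $t\in[0,1]$. In particular, $\mathcal L_{\rm IPF}=0$ and $Q_1=\rho_1$.*
2. *$r=\hat r$ is smooth and compactly supported, with $0\le r\le Ce^{2\ell}\eta^{-2}$.*
3. *$\mathcal L_1^{\rm single}\le C\eta$, $\ \mathcal L_{3/2}^{\rm single}\le C(\ell^{-1/2}+\eta^{1/2})$, and $\mathcal L_p^{\rm multi}\le C_p\,\eta^{1/2}$ for every $p\ge1$.*
4. *$e^{Y+\widehat Y}\le C\eta$ on $O\times[t_1,t_2]$.*

*Proof.* See Appendix A.3. ∎

As $\eta\to0$ and $\ell\to\infty$, all multi-step losses vanish. By Jensen's inequality, so do all single-step losses with $p\le3/2$. Meanwhile the population evacuates $O$. By tightness, a large ball $O$ carries almost all of the time-$t_1$ mass of every equilibrium. Hence even the *snapshots* of a near-minimizer can be almost singular to the true ones, and this already happens for $F=0$ with Gaussian marginals.

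The joint objective of [2] squares the TD error but keeps only one of the two directions. In that case no power helps.

**Proposition 3 (One direction is not enough).** *Suppose $F$ does not depend on $\rho$, and let $O,t_1,t_2$ be as above. For every $p\ge1$ there is a sequence of admissible pairs along which*
$$D_{\rm KL}(Q\|\widehat Q)+\mathbb E_Q\,A(|\hat r|^p)\to0\qquad\text{and}\qquad \sup_{t\in[t_1,t_2]}Q_t(O)\to0 .$$

*Proof.* See Appendix A.4. ∎

### 3.2 From on-policy errors to off-policy guarantees

Smooth static walls are not the only candidates for a phantom. A residual could move, change sign, or live on a fractal set at many heights at once. To treat all of these together, we work in path space. Paths that accumulate little residual are separated from paths that accumulate a lot by an intermediate layer, which the policy still visits. Isoperimetry prevents this layer from being too thin.

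Let $J(u):=u\sqrt{\log(e/u)}$ for $u\in[0,1]$, and $J(u):=1$ for $u\in[1,\infty]$.

**Theorem 4 (Isoperimetry for additive functionals).** *For $p>3/2$ there are constants $c_p,C_p\ge1$, depending only on $p$, with the following property. For every Brownian bridge $R=R^{xy}$ in $\mathbb R^d$, every Borel $V\ge0$ that is bounded on bounded subsets of $\mathbb R^d\times[0,1]$, and every $\lambda>0$,*
$$R\big(A(V)>c_p\lambda\big)\le C_p\sqrt d\;J\!\left(\frac{\mathbb E_R\big[A(V^p);\,A(V)\le c_p\lambda\big]}{\lambda^p\,R\big(A(V^p)\le\lambda^p\big)}\right).\tag{3}$$
*The ratio is read as $\infty$ if its denominator vanishes.*

*Proof.* See Appendix A.5. ∎

The right side of (3) involves only paths *outside* the event on the left. This is what lets an on-policy loss control paths that the policy does not sample.

**Proposition 5 (Off-policy control).** *For $p>3/2$, every admissible pair and every $\Lambda\in(0,1]$,*
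$$\bar Q\big(A(|r|+|\hat r|)>\Lambda\big)\le d_{\rm TV}(Q,\widehat Q)+C'_p\sqrt d\;J\big(e^M\Lambda^{-p}\mathcal L^{\rm single}_p\big),$$
*where $C'_p$ depends only on $p$.*

*Proof.* See Appendix A.6. ∎

Under $\bar Q$, the path between its endpoints is a plain Brownian bridge that ignores the policy. Up to the factor $\sqrt d\,e^M$ and a logarithm, the bound is what Markov's inequality would give had we trained on those bridges.

### 3.3 A certificate above the critical exponent

**Theorem 6 (Certificate).** *Let $p>3/2$ and $\mathcal L:=\mathcal L_{\rm IPF}+\mathcal L_p^{\rm single}$. There are $C,c>0$, depending only on $p,d,M,\rho_0,\rho_1$, such that the following hold.*

1. *Every admissible pair satisfies $d_{\rm TV}\big(Q,\mathrm{SB}(F[\widehat Q])\big)\le C\mathcal L^{c}$.*
2. *Along any sequence of admissible pairs with $\mathcal L\to0$, the total variation distance from $Q$ to the set of equilibria tends to zero.*
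3. *Under (A3), the equilibrium $P^\star$ is unique, and every admissible pair satisfies*
$$d_{\rm TV}(Q,P^\star)\le C(1+L)\,\mathcal L^{c}.$$

*Proof.* See Appendix A.7. ∎

**Remarks on the choice of loss.** The squared single-step loss is a certificate, while the squared multi-step loss is not. A path that brushes a phantom collects a very large residual for a very short time, and integrating before squaring erases this evidence. For the unsquared single-step loss, we can also say how small is small enough.

**Corollary 7.** *Consider a sequence of admissible pairs with $\mathcal L_{\rm IPF}\to0$ and $|r|,|\hat r|\le K$, where $K$ may grow along the sequence. If $K^{\vartheta}\mathcal L_1^{\rm single}\to0$ for some $\vartheta>1/2$, then $Q$ approaches the set of equilibria in total variation. The condition $\mathcal L_1^{\rm single}=O(K^{-1/2})$ with $K\to\infty$ does not suffice.*

*Proof.* Since $\mathcal L^{\rm single}_{1+\vartheta}\le K^\vartheta\mathcal L_1^{\rm single}$, the first claim follows from Theorem 6. For the second, take $\ell=1$ and $K=C\eta^{-2}$ in Theorem 2. ∎

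## 4 Conclusion and Limitation

Checking the optimality equations only along the population's own trajectories is sound when both single-step TD errors are penalized with a power above $3/2$. Lowering the power, accumulating the errors, or dropping one direction each admits phantom obstacles.

Our results concern population losses in continuous time. We do not analyze sampling error, Euler discretization or replay buffers, and we do not claim that gradient descent finds the pairs of Theorem 2. The unbounded entropy interaction and the density-dependent drift of [1] are outside our assumptions. The dependence on $d$ is explicit in Proposition 5, but the constants and the exponent in Theorem 6 are not optimized.

## A Appendix

### A.1 Preliminary

The bridge $R=R^{xy}$ is a Gaussian measure. Its Cameron–Martin space consists of the paths $k$ with $k_0=k_1=0$, normed by $\|\dot k\|_{L^2}$. Let $D$ be the Malliavin derivative and $\mathbb D^{1,2}$ its domain in $L^2(R)$.

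Let $\mathcal I$ be the Gaussian isoperimetric profile, that is, the standard normal density composed with the normal quantile function. It is symmetric about $1/2$ and $\mathcal I(z)\sim z\sqrt{2\log(1/z)}$ as $z\to0$. Hence, for a universal $c>0$,
$$\mathcal I(z)\ge c\,(1-z)J(z),\qquad z\in[0,1].\tag{4}$$
The function $J$ is nondecreasing and concave, $J(u)\ge\min(u,1)$, and $J(uv)\le J(u)J(v)$ for $u,v\le1$.

**Lemma 8 (Bobkov [11]).** *If $h\in\mathbb D^{1,2}$ takes values in $[0,1]$, then $\mathcal I(\mathbb E_Rh)\le\mathbb E_R\sqrt{\mathcal I(h)^2+|Dh|^2}$.*

The inequality in [11] is dimension-free, and passes to $R$ by cylindrical approximation.

The next lemma uses the forward-backward martingale decomposition of [12, 13]. It is a localized form of the smoothing effect behind Davie's estimate [14].

**Lemma 9.** *Let $\tau=A(\mathbf 1_\Sigma)$ for a Borel set $\Sigma\subset\mathbb R^d\times[0,1]$. Then $\tau\in\mathbb D^{1,2}$, and for every $m>0$ and every event $E\subset\{\tau\le m\}$,*
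$$\mathbb E_R\big[|D\tau|;E\big]\le C\sqrt{dm}\;J(R(E)),$$
*where $C$ is universal.*

*Proof.* After subtracting the segment from $x$ to $y$, we may assume $x=y=0$. Then $X_u$ and $\bar X_u:=X_{1-u}$ satisfy
$$dX_u=dW_u-\frac{X_u}{1-u}du,\qquad d\bar X_u=d\bar W_u-\frac{\bar X_u}{1-u}du,$$
where $W,\bar W$ are Brownian motions in the respective filtrations.

Let $v$ be smooth with compact support. The covariation of $v(X_u,u)$ with $X_u$ is $\int\nabla v\,du$. It is also the limit of the difference between the right-point and left-point Riemann sums of $\int v\,dX$. Therefore, for $0<a<b<1$,
$$\int_a^b\nabla v\,du=-\int_a^bv(X_u,u)\,dW_u-\int_{1-b}^{1-a}v(\bar X_u,1-u)\,d\bar W_u+\int_a^b\frac{v(X_u,u)X_u}{u(1-u)}\,du.\tag{5}$$
Put $S_t(v):=\int_{1/2}^t\nabla v(X_u,u)\,du$. The derivative of $A(v)$ in the direction $k$ is $-\int_0^1S_t(v)\cdot\dot k_t\,dt$, so
$$|DA(v)|\le\|S(v)\|_{L^2(0,1)}.\tag{6}$$

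The right side of (5) defines $S_t(v)$ for every bounded Borel $v$. Its last term is at most $A(v^2)^{1/2}\,\Xi_t$ in norm, where
$$\Xi_t^2:=\Big|\int_{1/2}^t\frac{|X_u|^2}{u^2(1-u)^2}du\Big|.$$
Since $X_u\sim\mathcal N(0,u(1-u)I)$, Minkowski's inequality gives $\|\Xi_t\|_q^2\le Cqd\,|\log\frac t{1-t}|$ for $q\ge2$.

Choose smooth compactly supported $v_n$ with values in $[0,1]$ and $v_n\to v:=\mathbf 1_\Sigma$ almost everywhere. By the Itô isometry and dominated convergence, $S(v_n)\to S(v)$ in $L^2(R\otimes dt)$. Applying (6) to differences and using that $D$ is closed, we find that $\tau\in\mathbb D^{1,2}$ and that (6) holds for $v$.

On $\{\tau\le m\}$, each coordinate of each stochastic integral in (5) has bracket at most $m$. On this event it agrees with the same martingale stopped when its bracket reaches $m$, which has $L^q$ norm at most $C\sqrt{qm}$. Thus
$$\|S_t(v)\mathbf 1_{\tau\le m}\|_q^2\le Cqdm\Big(1+\Big|\log\frac t{1-t}\Big|\Big).$$
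By (6) and Minkowski's inequality, $\||D\tau|\mathbf 1_{\tau\le m}\|_q\le C\sqrt{qdm}$. Hölder's inequality with $q=2\log(e/R(E))$ finishes the proof. ∎

### A.2 Proof of Lemma 1

(1) The first bound is immediate from (1). For the second we argue as in [15]. The cost satisfies $0\le c-\frac12|x-y|^2\le M$, and
$$e^{-\varphi(x)}=\int e^{\psi-c}\,d\rho_1,\qquad e^{-\psi(y)}=\int e^{\varphi-c}\,d\rho_0 .$$
Normalize $\int\varphi\,d\rho_0=0$. Then $\int\psi\,d\rho_1=D_{\rm KL}(P_{01}\|\rho_0\otimes\rho_1)+\int c\,dP_{01}\ge0$. Jensen's inequality gives $\varphi(z),\psi(z)\le\frac12|z|^2+C|z|+C$. Substituting back,
$$e^{-\varphi(x)}\le C\int e^{x\cdot y+C|y|}\rho_1(dy)\le Ce^{C|x|^2}$$
by (A1), and likewise for $\psi$. This proves the claim.

(2) The potentials are integrable and $P,P'$ have the same endpoint marginals. Hence $D_{\rm KL}(P\|P')+D_{\rm KL}(P'\|P)$ equals the stated right side. Apply Pinsker's inequality.

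(3) Since $P\le e^M\bar P$, the family is tight and $P_t$ has density at most $e^M(2\pi t(1-t))^{-d/2}$. If $Q^n\to Q$ weakly, then $F[Q^n]\to F[Q]$ pointwise and boundedly. Tightness and the density bound then make the right side of part 2 tend to zero. The Schauder–Tychonoff theorem, on the closed convex hull of the family, gives an equilibrium. ∎

### A.3 Proof of Theorem 2

All constants in this proof are independent of $\ell$ and $\eta$.

**Step 1: the residual.** Let $\mathsf d$ be the signed distance to $\partial O$, negative in $O$. For large $C_0$, we have $\Delta(\mathsf d-C_0\mathsf d^2)\le-2$ near $\partial O$. Extend $\mathsf d-C_0\mathsf d^2$ from a thin collar to a smooth function $g$ that is negative in $O$, positive outside $\bar O$, and constant near infinity. Fix $s_0>0$ such that $\{g\le s_0\}$ is compact, and such that $\Delta g\le-2$ and $\nabla g\ne0$ on $\{0\le g\le s_0\}$. Fix an open ball $N\supset\{g\le s_0\}$.

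Let $\eta\le\min(1,s_0/2)$ and $\eta_0:=e^{-\ell}\eta$. Choose a smooth convex $\gamma$ with
$$\gamma=\eta_0\ \text{ on }(-\infty,\eta_0],\qquad \gamma''(s)\le\frac2{\ell s}\ \text{ on }[\eta_0,\eta],\qquad\gamma'=1\ \text{ on }[\eta,\infty).$$
This is possible because $\int_{\eta_0}^\eta\frac{2\,ds}{\ell s}=2>1$. Note that $s-\eta\le\gamma(s)\le s$ for $s\ge\eta_0$. Define
$$w:=\gamma(g),\qquad V:=\frac{\frac12\gamma''(g)|\nabla g|^2+1-\gamma'(g)}{w}.$$
Then $V$ is smooth and supported in $\{g\le\eta\}$, with $0\le V\le C\eta_0^{-2}$, and $V=1/\eta_0$ on $O$. Moreover,
$$Vw-\tfrac12\Delta w=1-\gamma'(g)-\tfrac12\gamma'(g)\Delta g .$$
The right side is at least $1$ on $\{g\le s_0\}$. Elsewhere it is at least $-C$, and there $w\ge s_0/2$. So, for a constant $\omega\ge1$,
$$(\omega+V-\tfrac12\Delta)w\ge1\ \text{ on }\mathbb R^d,\qquad w\ge s_0/2\ \text{ on }\partial N.\tag{7}$$
For $1\le p\le2$, the coarea formula gives $\int V^pw^2dx\le C\int_{\eta_0}^\eta(\ell s)^{-p}s^{2-p}ds+C\eta^{2-p}$. In particular,
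$$\int Vw^2dx\le C\eta,\qquad\int V^{3/2}w^2dx\le C(\ell^{-1/2}+\eta^{1/2}).\tag{8}$$

Fix $t_0\in(0,t_1)$ and $t_3\in(t_2,1)$. Choose a smooth $\chi(t)$ with $\mathbf 1_{[t_1,t_2]}\le\chi\le\mathbf 1_{[t_0,t_3]}$, supported within distance $\eta(1+\sup V)^{-3/2}$ of $[t_1,t_2]$. By Lemma 1, the game with the bounded interaction $F+\chi V$ has an equilibrium $Q$. With $\Phi:=F[Q]+\chi V$, write it as
$$Q=e^{-A(\Phi)}\int a(x)b(y)\,\mathsf p(x,y)\,R^{xy}\,dx\,dy,\tag{9}$$
where $\mathsf p$ is the heat kernel at time $1$.

**Step 2: uniform bounds on $a,b$.** Let $\zeta(x,y)$ be the $R^{xy}$-probability of avoiding $\bar N$ during $[t_0,t_3]$. The kernel $k:=\mathsf p\,\mathbb E_{R^{xy}}e^{-A(\Phi)}$ is continuous, and $e^{-M}\zeta\,\mathsf p\le k\le\mathsf p$. A Cameron–Martin shift of size $C(1+|x|+|y|)$ shows that
$$\zeta(x,y)\ge c\,e^{-C(|x|^2+|y|^2)}.\tag{10}$$
Also, $\zeta\to1$ when one endpoint stays bounded and the other tends to infinity. Fix a ball $\mathbb B$ with $\rho_0(\mathbb B),\rho_1(\mathbb B)\ge3/4$. It follows that $\zeta\ge c$ whenever $x\in\mathbb B$ or $y\in\mathbb B$.

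Since $Q_{01}(\mathbb B\times\mathbb B)\ge1/2$ and $k\le1$, we can normalize $\int_{\mathbb B}a=\int_{\mathbb B}b\ge2^{-1/2}$. The marginal equation $\rho_0(x)=a(x)\int k(x,y)b(y)\,dy$ and its counterpart then give
$$a(x)\le C\rho_0(x)e^{|x|^2/2+C|x|},\qquad b(y)\le C\rho_1(y)e^{|y|^2/2+C|y|}.\tag{11}$$
By (A1) and dominated convergence, the same equations provide positive continuous versions of $a$ and $b$.

With $B$ a standard Brownian motion, set
$$\Psi(x,t):=\mathbb E\big[e^{-\int_0^{1-t}\Phi(x+B_u,t+u)du}\,b(x+B_{1-t})\big],\qquad\widehat\Psi(x,t):=\mathbb E\big[e^{-\int_0^{t}\Phi(x+B_u,t-u)du}\,a(x+B_t)\big].$$
By (11) and (A1), these functions are positive and continuous on $\mathbb R^d\times[0,1]$. They solve $\partial_t\Psi+\frac12\Delta\Psi=\Phi\Psi$ and $-\partial_t\widehat\Psi+\frac12\Delta\widehat\Psi=\Phi\widehat\Psi$, so they lie in $W^{2,1}_{q,\rm loc}$ by interior regularity.

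Take $Y:=\log\Psi$ and $\widehat Y:=\log\widehat\Psi$. Then $U=\widehat U=\Phi$, both measures in (2) equal (9), the density of $Q_t$ is $\Psi\widehat\Psi$, and $r=\hat r=\chi V$. This proves parts 1 and 2. Dropping $\Phi\ge0$ and using (11) with $0<t_1<t_2<1$, we also get
$$\Psi,\widehat\Psi\le C\quad\text{on }\bar N\times[t_1,t_2].\tag{12}$$

**Step 3: the density near the phantom.** For $x\in N$, let $T$ be the exit time of $x+B$ from $N$, and put
$$u(x,s):=\mathbb E\exp\Big(-\int_0^{s\wedge T}V(x+B_v)\,dv\Big).$$
This is at most $1$ and nonincreasing in $s$. The strong Markov property and (12) give
$$\Psi(x,t)\le Cu(x,t_2-t),\qquad\widehat\Psi(x,t)\le Cu(x,t-t_1)\qquad\text{on }N\times[t_1,t_2].$$
By Itô's formula and (7),
$$w(x)\ge\mathbb E\int_0^Te^{-\omega s-\int_0^sV}ds+\frac{s_0}2\,\mathbb E\,e^{-\omega T-\int_0^TV}\ge c\int_0^\infty e^{-\omega s}u(x,s)\,ds .$$
With $s_1:=(t_2-t_1)/2$, we get $\int_0^{s_1}u(x,s)\,ds\le Cw(x)$, and hence $u(x,s_1)\le Cw(x)$. At least one of $t_2-t$ and $t-t_1$ is at least $s_1$. Therefore, for $x\in N$,
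$$\sup_{t\in[t_1,t_2]}\Psi\widehat\Psi\le Cw,\qquad\int_{t_1}^{t_2}\Psi\widehat\Psi\,dt\le C\,u(x,s_1)\int_0^{s_1}u(x,s)\,ds\le Cw^2 .$$
The first bound proves part 4, since $w=\eta_0$ on $O$. The second, together with (8), proves the single-step bounds. Indeed, times outside $[t_1,t_2]$ contribute at most $C\eta$ by the choice of $\chi$.

**Step 4: the multi-step loss.** Here $e_0=e_1=0$, so $\mathcal L_p^{\rm multi}\le2\,\mathbb E_QA(r)^p$. From (9), $Q^{xy}(A(r)>s)\le e^{M-s}/\zeta(x,y)$. With (10) and (A1), this bounds every moment of $A(r)$ under $Q$, uniformly in $\ell,\eta$. By Cauchy–Schwarz,
$$\mathbb E_QA(r)^p\le\big(\mathbb E_QA(r)\big)^{1/2}\big(\mathbb E_QA(r)^{2p-1}\big)^{1/2}\le C_p\,\eta^{1/2}.\qquad∎$$

### A.4 Proof of Proposition 3

Take the pair from Appendix A.3 with $\ell=1$, and write $A:=A(\chi V)$. We first show that $Q(A>0)\to0$ as $\eta\to0$.

Since $\partial O$ is smooth, $R^{xy}$-almost every path either misses $\bar O$ during $[t_1,t_2]$ or spends positive time in $O$ during that interval. In the first case $A=0$ for small $\eta$, and in the second case $A\to\infty$. Hence $R^{xy}(0<A\le1)\to0$. By (9), (11) and the tightness of $Q_{01}$, it follows that $Q(0<A\le1)\to0$. Finally, $Q(A>1)\le C\eta$.

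Let $z(x):=Q(A=0\mid X_0=x)$, so that $z\to1$ in $\rho_0$-probability. Since $Q^{xy}(A=0)\ge e^{-M}\zeta(x,y)$, Jensen's inequality and (10) bound $\log(1/z)$ in $L^2(\rho_0)$, uniformly in $\eta$. Thus $\int\log(1/z)\,d\rho_0\to0$.

Now keep $\widehat Y$, and replace $\Phi$ by $\Phi+n\chi V$ in the definition of $\Psi$. The new pair is admissible. Its backward law is still $Q$, its residual $\hat r$ is still $\chi V$, and its forward law is
$$Q^n=\frac{e^{-nA}}{\mathbb E_Q[e^{-nA}\mid X_0]}\,Q .$$
Hence $D_{\rm KL}(Q^n\|Q)\le\int\log(1/z)\,d\rho_0$ for every $n$. For fixed $\eta$,
$$\mathbb E_{Q^n}A(|\hat r|^p)\le(\sup V)^p\,Q^n(A>0)\to0\qquad(n\to\infty).$$
Choose $n=n(\eta)$ large and let $\eta\to0$. The claim about $Q^n_t(O)$ follows from Pinsker's inequality and part 4 of Theorem 2. ∎

### A.5 Proof of Theorem 4

Replacing $V$ by $V/\lambda$, we may take $\lambda=1$. Let $\delta$ be the ratio in (3). We may assume $\delta<1$. Since $p>3/2$, we can fix
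$$1<s<2p/3 .$$

**Step 1: a test function.** For $j\ge0$, put
$$\tau_j:=A(\mathbf 1_{V>2^j}),\qquad G:=\sup_{j\ge0}2^{js}\tau_j,\qquad h:=\min\{1,(2-G)_+\},\qquad z:=\mathbb E_Rh .$$
We have $V\le1+\sum_j2^j\mathbf 1_{V>2^j}$ and $A(V^p)\ge2^{jp}\tau_j$. Consequently,
$$G\le2\ \Rightarrow\ A(V)\le c_p:=1+2\sum_{j\ge0}2^{j(1-s)},\qquad\qquad A(V^p)\le1\ \Rightarrow\ G\le1 .$$
It follows that
$$R(A(V)>c_p)\le1-z,\qquad z\ge R(A(V^p)\le1)>0.\tag{13}$$

**Step 2: the intermediate layer.** Let $E_j:=\{2^{js}\tau_j\ge1,\ G\le2\}$. On $E_j$ we have $A(V)\le c_p$ and $A(V^p)\ge2^{j(p-s)}$. By Markov's inequality and (13),
$$R(E_j)\le2^{-j(p-s)}\,\delta z.$$
Also $E_j\subset\{\tau_j\le2^{1-js}\}$, so Lemma 9 gives
$$R(E_j)+2^{js}\,\mathbb E_R\big[|D\tau_j|;E_j\big]\le C\sqrt d\;2^{js/2}\,J\big(2^{-j(p-s)}\big)\,J(\delta)\,J(z).\tag{14}$$

**Step 3: isoperimetry.** Let $h_n:=h\cdot\min\{1,(n+1-\|X\|_\infty)_+\}$. Since $V$ is bounded on bounded sets, all but finitely many $\tau_j$ vanish identically on $\{\|X\|_\infty\le n+1\}$. So $h_n$ is a Lipschitz function of $\|X\|_\infty$ and finitely many $\tau_j$. The chain rule gives $h_n\in\mathbb D^{1,2}$ and
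$$|Dh_n|\le\sum_j2^{js}|D\tau_j|\mathbf 1_{E_j}+\mathbf 1_{\|X\|_\infty\ge n}.$$
Apply Lemma 8 to $h_n$ and let $n\to\infty$. Since $\mathcal I(h)\le\mathbf 1_{1<G<2}\le\sum_j\mathbf 1_{E_j}$, we find that $\mathcal I(z)$ is at most the sum over $j$ of the left side of (14). The right sides are summable because $s/2<p-s$. Hence
$$\mathcal I(z)\le C_p\sqrt d\,J(\delta)\,J(z).$$
By (4), the positive factor $J(z)$ cancels, leaving $1-z\le C_p\sqrt d\,J(\delta)$ after enlarging $C_p$. With (13), this is (3). ∎

The cancellation of $J(z)$ is the reason no coverage assumption is needed: the argument never uses a quantitative lower bound on $z$.

### A.6 Proof of Proposition 5

Let $V:=|r|+|\hat r|$ and $\lambda:=\Lambda/c_p$. By Jensen's inequality,
$$\Gamma:=\{A(V^p)\le\lambda^p\}\ \subset\ \Gamma':=\{A(V)\le\Lambda\}.$$
By (2), $Q^{xy}\propto e^{-A(U)}R^{xy}$ and $\widehat Q^{xy}\propto e^{-A(\widehat U)}R^{xy}$. On $\Gamma'$, both $A(U)$ and $A(\widehat U)$ lie in $[-1,M+1]$. Hence, whenever $R^{xy}(\Gamma)>0$,
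$$Q^{xy}(\Gamma)\,\frac{\mathbb E_{R^{xy}}[A(|\hat r|^p);\Gamma']}{R^{xy}(\Gamma)}\le e^{M+2}\,\mathbb E_{Q^{xy}}A(|\hat r|^p),$$
and the same holds with $(\widehat Q,r)$ in place of $(Q,\hat r)$.

Let $\delta(x,y)$ be the ratio in (3), and let $\mu$ be the restriction of the measure $Q\wedge\widehat Q$ to $\Gamma$. Integrate the two inequalities against $Q_{01}$ and $\widehat Q_{01}$ respectively, and use $V^p\le2^{p-1}(|r|^p+|\hat r|^p)$. This gives
$$\int\delta(X_0,X_1)\,d\mu\le2^{p-1}e^{M+2}\lambda^{-p}\mathcal L_p^{\rm single}.$$
By Markov's inequality, the total mass $|\mu|$ satisfies
$$1-|\mu|\le d_{\rm TV}(Q,\widehat Q)+\min\{1,\,2^{p-1}\lambda^{-p}\mathcal L_p^{\rm single}\}.$$
Since $\mu\le Q$, Theorem 4 yields
$$\bar Q(A(V)>\Lambda)\le1-|\mu|+C_p\sqrt d\int J(\delta)\,d\mu .$$
Finally, $J$ is concave with $J(0)=0$. Therefore $\int J(\delta)\,d\mu\le J(\int\delta\,d\mu)$, and $J(Cu)\le CJ(u)$ for $C\ge1$. The claim follows. ∎

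### A.7 Proof of Theorem 6

**Part 1.** It suffices to prove the bound $C\varepsilon^c$ whenever $\mathcal L\le\varepsilon$ and $0<\varepsilon\le1$. Call a quantity *small* if its absolute value is at most $C\varepsilon^c$, for constants as in the statement. Put $P:=\mathrm{SB}(F[\widehat Q])$ and $\Lambda:=\varepsilon^{1/(2p)}$. By Pinsker's inequality, $d_{\rm TV}(Q_1,\rho_1)\le d_{\rm TV}(Q,\widehat Q)$ is small. By Proposition 5, so is $\bar Q(A(|r|)>\Lambda)$.

*Step 1: the residual is small under $P$.* The couplings $P_{01}$ and $Q_{01}$ are not yet known to be close, so we compare half-paths. Let
$$H^-:=\Big\{\int_0^{1/2}|r|\,dt>\Lambda\Big\},\qquad H^+:=\Big\{\int_{1/2}^1|r|\,dt>\Lambda\Big\}.$$
Given the midpoint, the first half of the path has the same law under $R^{xy}$ and $R^{xy'}$. Under $R^{xy}$ the midpoint is $\mathcal N(\frac{x+y}2,\frac14I)$. So Cauchy–Schwarz gives
$$R^{xy'}(H^-)\le e^{|y-y'|^2/2}\,R^{xy}(H^-)^{1/2}.$$
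Glue $P_{01}$ and $Q_{01}$ along their common first marginal. For every $n\ge0$ we obtain
$$\bar P(H^-)\le e^{2n^2}\bar Q(H^-)^{1/2}+2\rho_1(|y|>n)+d_{\rm TV}(Q_1,\rho_1).$$
Taking $n^2$ to be a small multiple of $\log(1/\varepsilon)$ and using (A1), we see that $\bar P(H^-)$ is small. The same argument applies to $H^+$, after coupling the terminal points so that they differ with probability $d_{\rm TV}(Q_1,\rho_1)$.

Let $E:=\{A(|r|)\le2\Lambda\}$. Since $P\le e^M\bar P$, the probability $P(E^c)$ is small. So is $Q(E^c)\le d_{\rm TV}(Q,\widehat Q)+\varepsilon\Lambda^{-p}$.

*Step 2: the endpoint potentials.* This step is a quantitative relative of the stability results in [16]. By (1) and (2), there are finite Borel functions $\alpha,\beta$ with
$$\frac{dQ}{dP}=\exp\big(\alpha(X_0)-\beta(X_1)-A(r)\big).$$
Adding the same constant to both, we arrange that $\int\tanh\alpha\,d\rho_0=0$. Put
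$$\xi:=\alpha(X_0)-\beta(X_1),\qquad\Theta:=\tanh\alpha(X_0)-\tanh\beta(X_1).$$
Since $Q_0=P_0$, we have $|\mathbb E_Q\Theta-\mathbb E_P\Theta|\le2d_{\rm TV}(Q_1,\rho_1)$. Together with Step 1 and $|\Theta|\le2$, this shows that
$$\mathbb E_P\big[(e^\xi-1)\Theta;E\big]=\mathbb E_Q\big[e^{A(r)}\Theta;E\big]-\mathbb E_P[\Theta;E]$$
is small. Now $\Theta$ has the sign of $\xi$, and $|\Theta|\le\min(2,|\xi|)$. Hence
$$(e^\xi-1)\Theta\ge(1-e^{-|\Theta|})|\Theta|\ge\Theta^2/3,$$
and $\mathbb E_P\Theta^2$ is small.

By Lemma 1 and (A1), for every $n\ge0$,
$$\int\tanh^2\alpha\,d\rho_0+\int\tanh^2\beta\,d\rho_1=\mathbb E_{\rho_0\otimes\rho_1}\Theta^2\le Ce^{Cn^2}\mathbb E_P\Theta^2+Ce^{-\kappa n^2}.$$
Choosing $n^2$ again as a small multiple of $\log(1/\varepsilon)$ shows that the left side is small. Since $1\wedge|u|\le2|\tanh u|$, we conclude that
$$d_{\rm TV}(Q,P)=\mathbb E_P\Big(1-\frac{dQ}{dP}\Big)_+\le\mathbb E_P\big[1\wedge|\alpha(X_0)|+1\wedge|\beta(X_1)|+1\wedge A(|r|)\big]$$
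is small.

**Part 2.** Let $(Q^n,\widehat Q^n)$ be the laws along the sequence, and $P^n:=\mathrm{SB}(F[\widehat Q^n])$. By Lemma 1, every subsequence has a further subsequence along which $P^n$ converges weakly to some $P^\infty$. By Part 1 and Pinsker's inequality, $\widehat Q^n\to P^\infty$ weakly as well. Lemma 1 then gives $P^n\to\mathrm{SB}(F[P^\infty])$ in total variation. So $P^\infty$ is an equilibrium, and $Q^n\to P^\infty$ in total variation along this subsequence.

**Part 3.** Uniqueness follows from part 2 of Lemma 1 and monotonicity. With $P=\mathrm{SB}(F[\widehat Q])$, the same two facts give
$$4\,d_{\rm TV}(P,P^\star)^2\le(\mathbb E_{P^\star}-\mathbb E_P)\,A\big(F[\widehat Q]-F[P^\star]\big)\le(\mathbb E_{P^\star}-\mathbb E_P)\,A\big(F[\widehat Q]-F[P]\big).$$
The last expression is at most $2L\,d_{\rm TV}(\widehat Q,P)\,d_{\rm TV}(P,P^\star)$. Thus $d_{\rm TV}(P,P^\star)\le\frac L2\,d_{\rm TV}(\widehat Q,P)$. Part 1, Pinsker's inequality and the triangle inequality finish the proof. ∎
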